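# Multivariate Microaggregation with Sensitivity Independent of the Number of Records

Claude

*Autonomous unpublished manuscript*

**Abstract** Microaggregation can lower the noise needed to publish a differentially private data set. For $n=mk$ records in a domain of diameter $\Delta$, grouped into $m$ clusters of size $k$, insensitive microaggregation bounds the sensitivity of the release by $m\Delta/k$. We remove the factor $m$ while controlling information loss. On any totally bounded domain in a normed space, we give a deterministic microaggregation whose unordered representatives, which are weighted means of records, have sensitivity at most $207\Delta/k$. No method that preserves the mean can go below $\Delta/k$. On $[0,1]^d$ with $d\ge3$, the worst-case squared error is also optimal up to an absolute constant. On finite ultrametric domains, the squared error is within a constant factor of that of the best partition into clusters of size $k$, for every data set. If the representatives must be exact cluster centroids, we obtain sensitivity $271d^2\Delta/k$ on the cube with the same error bound. In that case some dependence on the dimension is unavoidable for methods that ignore the order of the records.

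**Keywords** Microaggregation, Differential privacy, $k$-Anonymity, Sensitivity, Information loss

## 1 Introduction

An organization that publishes individual records must protect its respondents and still leave something worth analyzing. Microaggregation does so by grouping similar records into clusters of size $k$ and replacing each cluster by one representative, which yields $k$-anonymity [5]. Differential privacy [6] gives a stronger guarantee, usually through noise proportional to the effect that one record can have on the output.

Soria-Comas, Domingo-Ferrer, Sánchez and Martínez [14] combined the two by adding the noise to cluster centroids. In their *insensitive* microaggregation, replacing a record changes at most one member of each cluster. Each of the $m=n/k$ centroids then moves by at most $\Delta/k$, where $\Delta$ is the diameter of the domain. All centroids may move at once, so the bound for the whole release is
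$$
m\Delta/k=n\Delta/k^2. \tag{1}
$$
Noise is therefore saved only when $k>\sqrt n$.

Low sensitivity alone is easy to obtain. Grouping records by their position in the file gives $\Delta/k$, but the clusters need not be homogeneous. For one numerical attribute, sorting gives both homogeneous clusters and sensitivity $\Delta/k$ [13]. The question is whether both are possible with several attributes.

### 1.1 Contribution and plan of this paper

We show that they are. For $n=mk$, with sensitivity measured on the unordered representatives, we prove the following.

- On every totally bounded domain in a normed space, (1) can be replaced by $207\Delta/k$, together with an explicit bound on information loss (Theorem 1). The representatives are weighted means, and may draw on records outside their own cluster.
- On $[0,1]^d$ with $d\ge3$, the sum of squared errors is at most $316\,nd\,m^{-2/d}$. Both this worst-case error and the sensitivity are optimal among mean-preserving methods, up to factors independent of $n$, $k$ and $d$ (Propositions 5 and 7).
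- On a finite ultrametric domain, the loss is within a constant factor of the best loss with clusters of size $k$, on every data set. On any finite metric domain $\Omega$, a random hierarchy gives an expected factor $O(\log|\Omega|)$ for unsquared distances (Proposition 6).
- On the cube, exact cluster centroids can be used with sensitivity $271d^2\Delta/k$ and the same error bound (Theorem 2 and Proposition 5). For exact centroids, no method that ignores the order of the records has sensitivity $O(\Delta/k)$ uniformly in the dimension (Proposition 9).

Section 2 covers earlier work and notation. Section 3 gives the construction and its analysis. Section 4 applies it to numerical and categorical data. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related work and background

### 2.1 Related work

The closest result is (1). The information loss that accompanies it is evaluated in [14] by experiments. Sánchez et al. [13] avoid the factor $m$ by microaggregating each attribute separately. As they point out, the output is then no longer $k$-anonymous at the level of records.

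Iftikhar, Wang and Lin [9] propose *stable* microaggregation, in which at most two clusters change, each by one record. Their procedure derives the partition of a neighboring data set from the partition of a given one. A global sensitivity bound needs a single rule that serves all neighboring pairs at once. Proposition 9 shows that, on large domains and for $m>16$, no rule that ignores the order of the records is stable.

Boedihardjo, Strohmer and Vershynin [3] use microaggregation to preserve low-order moments, with blocks of unequal sizes in their private algorithm. He, Vershynin and Zhu [8] generate private data from noisy counts on a hierarchical partition. Kovalev [10] studies Lipschitz clustering in the Hausdorff metric, where cluster sizes play no role. We know of no earlier method with equal cluster sizes that has both sensitivity $O(\Delta/k)$ and optimal worst-case loss in a fixed dimension $d\ge3$.

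Several of our ingredients are borrowed. Passing fractional remainders onward is familiar from pivotal sampling [4], and taking the means of a fractional assignment from ensemble transforms [12]. Bounding transport costs level by level is standard [15], and our square-root allocation across levels resembles that of [8]. The rounding in Section 3.4 is a basic-solution argument in the style of Beck and Fiala [1]. The use of Ramsey's theorem in Section 5 follows Berger et al. [2]. The new ingredient is a merging rule that stays Lipschitz when a remainder becomes a complete cluster, however many remainders are merged.

### 2.2 Background on microaggregation

Records lie in a set $\Omega$ of diameter $\Delta>0$ in a normed space. A data set is $X=(x_1,\dots,x_n)$ with $n=mk$ and $k\ge2$. Two data sets are *neighbors* if they differ in one record.

A microaggregation algorithm $M$ returns a partition of $X$ into clusters $C_1,\dots,C_m$ of size $k$, and representatives $y_1,\dots,y_m$. Replacing the records of $C_j$ by $y_j$ gives a $k$-anonymous data set. We call $M$ *mean-preserving* if $k\sum_jy_j=\sum_ix_i$, and *centroidal* if each $y_j$ is the mean of $C_j$. For a fixed $p\ge1$, the information loss is
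$$
L_p(X)=\sum_{j}\sum_{x\in C_j}\|x-y_j\|^p .
$$
With the Euclidean norm and $p=2$, this is the sum of squared errors (SSE).

**Definition 1 (Sensitivity)** The matching distance between multisets $Y,Y'$ of $m$ points is $\min_\pi\sum_j\|y_j-y'_{\pi(j)}\|$, the minimum being over bijections. The sensitivity $\mathrm{Sens}(M)$ is the supremum of this distance between the representatives of neighboring data sets.

Clusters are also compared up to a bijection in [14, Definition 3]. The assumption $k\mid n$ is a convenience. Otherwise, the last $k+(n\bmod k)$ records can form a separate cluster represented by its mean. This preserves our sensitivity bounds and adds less than $2k\Delta^p$ to the loss.

We will use the integrality of transportation problems: if a nonnegative matrix has integer row and column sums, then for any linear cost there is a nonnegative integer matrix with the same sums and no greater cost.

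### 2.3 Background on differential privacy

**Definition 2 ($\varepsilon$-Differential privacy [6])** A randomized algorithm $\kappa$ is $\varepsilon$-differentially private if $\Pr(\kappa(X)\in U)\le e^\varepsilon\Pr(\kappa(X')\in U)$ for all neighbors $X,X'$ and all events $U$.

Our releases perturb each representative independently, make $k$ copies of each result, and publish the copies in sorted order. The partition is not published. The law of the release thus depends only on the multiset of representatives, which is why Definition 1 is the relevant notion.

## 3 Low sensitivity through hierarchical microaggregation

When clusters are consecutive blocks of a sorted list, one change can shift every block. We form clusters inside the cells of a tree instead, so that a change affects only two paths to the root.

**Definition 3 (Hierarchy)** A hierarchy is a sequence of nested finite partitions $\mathcal P_0=\{\Omega\},\mathcal P_1,\dots$, fixed independently of the data, with numbers $\delta_0\ge\delta_1\ge\dots>0$ such that the cells of $\mathcal P_l$ have diameter at most $\delta_l$. We put
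$$
S=\sum_{l\ge0}\sqrt{\delta_l},\qquad H=\sum_{l\ge0}\delta_l,
$$
and require $S<\infty$. The hierarchy is *halving* if $\delta_l=\Delta2^{-l}$.

Every totally bounded domain has a halving hierarchy. We regard the cells as nodes of a tree and fix an order on the children of each node. Each record has mass $1/k$, so a cluster has mass one. Let $\mu_v$ be the mass in cell $v$, and let $\langle a\rangle$ be the distance from $a$ to the nearest integer. Define
$$
B_p(X)=\inf_{\ell\ge0}\Big(n\delta_\ell^p+39k\sum_{l<\ell}\delta_l^p\sum_{c\in\mathcal P_{l+1}}\langle\mu_c\rangle\Big). \tag{2}
$$

**Theorem 1** *For every hierarchy and every $p\ge1$, there is a deterministic mean-preserving microaggregation algorithm $M$ such that*
$$
\mathrm{Sens}(M)\le\frac{10H+16S^2}{k}\qquad\text{and}\qquad L_p(X)\le B_p(X)\ \text{ for all }X.
$$
*Each representative is a convex combination of records with weights at most $1/k$. For a halving hierarchy, $\mathrm{Sens}(M)\le207\Delta/k$.*

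The proof occupies Sections 3.1 to 3.3.

### 3.1 The merging rule

We first allow records to be divided. A *batch* is a measure of mass one on the records. Each cell emits some batches and passes its remaining mass, the *carry*, to its parent. Set
$$
\eta_l=\frac{\sqrt{\delta_l}}{4S},\qquad t_l=\frac14+\sum_{i<l}\eta_i\in\Big[\frac14,\frac12\Big).
$$
For a cell $v$ at level $l$, put
$$
b_v=\max\{0,\lfloor\mu_v-t_l\rfloor\},\qquad w_v=\mu_v-b_v .
$$
The subtree of $v$ will emit $b_v$ batches. The carry of $v$ will have mass $w_v$, and we denote its mean by $\tau_v$. Note that $0<w_v<1+t_l$ for a nonempty cell, and that $w_v\ge t_l$ if $b_v>0$. At the root, $w_\Omega=1$. Empty cells are ignored.

To merge the carries of the children $c$ of $v$, we compute
$$
\begin{aligned}
&E_v=\sum_c\langle\mu_c\rangle, && D=1+2E_v,\\
&f_c=\frac{(w_c-1-t_l)_+}{\eta_l}, && g_c=(1-4|w_c-1|)_+,\\
&u_c=\min\Big\{g_c,\Big(\sum_{c'\le c}g_{c'}-D\Big)_+\Big\},\quad && h_c=f_c+u_c .
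\end{aligned} \tag{3}
$$
Child $c$ keeps a *core* of mass $h_c$ from its carry. It gives the rest, of mass $z_c=w_c-h_c$, to a common *pool* of mass $Z=\sum_cz_c$. Each nonempty core is filled up to a batch from the pool. What is left of the pool forms further batches and the carry of $v$. Whenever mass is taken from a carry or from the pool, it is taken proportionally from all the records in it.

The term $f_c$ gradually separates a batch that the child is about to emit by itself. The term $g_c$ keeps a carry nearly intact when its mass is close to one. Passing from $g_c$ to $u_c$ gives the first $D$ units of these nearly intact carries to the pool, so that the pool is large enough. In particular,
$$
\sum_cu_c=\Big(\sum_cg_c-D\Big)_+ . \tag{4}
$$

Let $J=b_v-\sum_cb_c$ be the number of batches due at $v$, and let $N$ be the number of children with $h_c>0$.

**Algorithm 1** Hierarchical microaggregation

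```
let L be a level at which no cell contains two distinct record values

for each nonempty cell v at level L do
    τ_v ← the record value in v
    emit b_v copies of τ_v
end for
for l = L−1 down to 0, and each nonempty cell v at level l do
    compute h_c and z_c for the children c of v
    τ_v ← (Σ_c z_c τ_c) / Z
    emit h_c τ_c + (1 − h_c) τ_v for each child c with h_c > 0
    emit J − N copies of τ_v
end for
emit τ_Ω

assign k records to each emitted point so as to minimize L_p
```

The choice of $L$ does not matter, since a cell containing a single value $x$ always yields $b_v$ copies of $x$ and a carry at $x$. Computing the representatives takes $O(n(L+1))$ vector operations. The last line is a transportation problem and is not needed for a private release.

**Proposition 1** *At each nonempty cell at a level $l<L$, we have $0\le h_c\le\min\{1,w_c\}$, $N\le J$ and $Z\ge w_v>0$. The pool is used up exactly. This holds for arbitrary nonnegative real masses on the records.*

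*Proof.* Since $w_c<1+t_{l+1}$, we have $f_c<1$. If $f_c>0$, then $w_c>5/4$ and $g_c=0$. Also $g_c\le\min\{1,w_c\}$. This gives the bounds on $h_c$.

Let $W=\sum_cw_c=w_v+J$. If $N=0$ and all $b_c=0$, then $J=b_v\ge N$. In the remaining cases we claim that $W-N\ge t_l$.

(i) If $N=0$ and some $b_c>0$, then $W\ge t_{l+1}$.

(ii) If $N>0$ and all $u_c=0$, then each of the $N$ children with a core has $w_c>1+t_l$.

(iii) If some $u_c>0$, then by (4) more than $\lfloor D\rfloor$ children have $g_c>0$. The first $\lfloor D\rfloor$ of them have no core. Every child with $g_c>0$ has $w_c\ge1-\langle\mu_c\rangle$, and every other child with a core has $w_c>1$. Hence $W-N\ge\lfloor1+2E_v\rfloor-E_v\ge1/2$.

The claim gives $J-N=W-N-w_v>-1$, so the integer $J-N$ is nonnegative. Finally,
$$
Z=W-\sum_ch_c=\sum_{c:h_c>0}(1-h_c)+(J-N)+w_v. \tag{5}
$$
The right side is the mass requested from the pool, and it is at least $w_v$. □

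We count the root carry as the last batch. The algorithm then produces $m$ batches $\nu_1,\dots,\nu_m$, which together give mass $1/k$ to every record. The representatives are their means. This proves the assertions of Theorem 1 about weights and preservation of the mean.

### 3.2 Information loss

The *outputs* of a merge at $v$ are its $J$ batches and its carry. We give each output an *owner* among the children. A batch built on the core of $c$ is owned by $c$. All other outputs are owned by $c^*$, the first child with $g_c>0$, or the first child if there is none. Mass in an output is *stray* if it does not come from the owner. We show that little mass is stray when the masses of the children are nearly integers.

**Proposition 2** *The stray mass at $v$ is at most $13E_v$. Moreover,*
$$
L_p(X)\le k\sum_j\iint\|x-x'\|^p\,d\nu_j(x)\,d\nu_j(x')\le B_p(X). \tag{6}
$$

*Proof.* The stray mass is at most
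$$
\sum_{c:h_c>0}(1-h_c)+\sum_{c\ne c^*}z_c . \tag{7}
$$
For $w\in[0,3/2]$ we have $w-(1-4|w-1|)_+\le5\langle w\rangle$. Also, $1-g_c=4\langle\mu_c\rangle$ when $g_c>0$, and $\langle\mu_c\rangle>1/4$ when $f_c>0$. Therefore
$$
z_c\le5\langle\mu_c\rangle+(g_c-u_c),\qquad 1-h_c\le4\langle\mu_c\rangle+(g_c-u_c)\ \text{ if }h_c>0 .
$$
If all $g_c$ vanish, (7) is at most $9E_v$. Otherwise $h_{c^*}=0$, and (4) gives
$$
\sum_{c\ne c^*}(g_c-u_c)\le D-g_{c^*}=2E_v+4\langle\mu_{c^*}\rangle .
$$
The two sums in (7) are then at most $6E_v$ and $7E_v$.

The weights $k\nu_j(x_i)$ assign every record fractionally, with a total of $k$ records per representative. By integrality, $L_p(X)\le k\sum_j\int\|x-y_j\|^p\,d\nu_j$. Jensen's inequality gives the first inequality in (6).

For the second, fix $\ell$. Pairs $(x,x')$ in a common cell of $\mathcal P_\ell$ contribute at most $n\delta_\ell^p$. Any other pair is *split* at a unique cell $v$ of level $l<\ell$, meaning that its members lie in different children of $v$. A batch that contains such a pair is either one of the $J$ batches of $v$, or meets $v$ only in a part of the carry of $v$. These parts add up to the carry. So the mass that $\sum_j\nu_j\otimes\nu_j$ gives to pairs split at $v$ is at most the mass given to them by $\sum_oo\otimes o$, where $o$ ranges over the outputs at $v$.

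Each output has mass at most $3/2$, and at least one member of a split pair is stray. The mass in question is thus at most $2\cdot\frac32\cdot13E_v=39E_v$. Multiplying by $k\delta_l^p$ and summing over $v$ gives (2). □

### 3.3 Sensitivity

To compare neighbors, we transfer mass continuously from the old record to the new one and follow the representatives.

**Proposition 3** *Algorithm 1 has sensitivity at most $(10H+16S^2)/k$.*

*Proof.* Let $X'$ be obtained by replacing $x$ with $x'$. Choose $L$ to separate all distinct values in $X\cup X'$. For $s\in[0,1/k]$, move mass $s$ from $x$ to $x'$, and let $Y(s)$ be the resulting multiset of representatives.

*Continuity.* Write $[y]$ for the unit point mass at $y$. Substituting $J=b_v-\sum_cb_c$ and collecting terms along the edges $(v,c)$ of the tree, we find that the counting measure of $Y(s)$ is
$$
m[\tau_\Omega]+\sum_{(v,c)}\Big(b_c\big([\tau_c]-[\tau_v]\big)+[h_c\tau_c+(1-h_c)\tau_v]-[\tau_v]\Big). \tag{8}
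$$
Let $c$ be at level $l+1$. As $\mu_c$ increases, $b_c$ jumps only where $w_c$ drops from $1+t_{l+1}$ to $t_{l+1}$. There $f_c$ drops from $1$ to $0$, and $g_c=u_c=0$ on both sides. Hence $g_c$, $w_c-f_c$ and $D$ are continuous in $s$, and so are $u_c$ and $z_c$. The means are bounded and $z_c\le\mu_c$. By induction from the leaves, each $\tau_v$ is continuous wherever $\mu_v>0$.

The term of edge $(v,c)$ in (8) is zero when $\mu_c<3/4$, so cells that become empty cause no difficulty. Where $b_c$ jumps from $b$ to $b+1$, the term tends to $(b+1)([\tau_c]-[\tau_v])$ from both sides. Thus (8) is weakly continuous. It is always a sum of $m$ point masses in the compact convex hull of $X\cup X'$, so $Y(s)$ is continuous in the matching distance.

*Speed.* Apart from finitely many points, $[0,1/k]$ is covered by finitely many open intervals on which all $b_c$ are constant and all quantities in (3) are affine. On such an interval the set of nonempty cores is constant, and the representatives are differentiable. A dot denotes the derivative in $s$.

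Fix $v$ at level $l<L$, and let $\omega_v=\sum_c|\dot w_c|=\sum_c|\dot\mu_c|$. Each $u_c$ is nondecreasing in every $g_{c'}$ and nonincreasing in $D$. By (4), changing one of these arguments by $a$ therefore changes the vector $(u_c)$ by at most $|a|$ in the $\ell_1$ norm. It follows that
$$
\sum_c|\dot u_c|\le\sum_c|\dot g_c|+|\dot D|\le\sum_c|\dot g_c|+2\omega_v .
$$
As functions of $w_c$, the quantities $f_c$ and $g_c$ are never both positive. Their slopes are at most $1/\eta_l$ in absolute value, because $\eta_l\le1/4$. Hence
$$
\sum_c|\dot h_c|\le(2+1/\eta_l)\,\omega_v . \tag{9}
$$

All the means involved lie in the convex hull of $v$, so $\|\tau_c-\tau_v\|\le\delta_l$. Let $R_v$ be the sum of the speeds of the $J$ points emitted at $v$. Differentiating these points and using (5),
$$
R_v+w_v\|\dot\tau_v\|\le\sum_ch_c\|\dot\tau_c\|+Z\|\dot\tau_v\|+\delta_l\sum_c|\dot h_c| .
$$
Moreover $Z\dot\tau_v=\sum_cz_c\dot\tau_c+\sum_c\dot z_c(\tau_c-\tau_v)$, and $|\dot z_c|\le|\dot w_c|+|\dot h_c|$. Together with (9), this yields
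$$
R_v+w_v\|\dot\tau_v\|\le\sum_cw_c\|\dot\tau_c\|+\delta_l\Big(5+\frac2{\eta_l}\Big)\omega_v . \tag{10}
$$

Sum (10) over the tree. The carry terms telescope, the points at level $L$ do not move, and the root carry accounts for the last representative. At each level, $\sum_v\omega_v\le2$. The total speed of the representatives is therefore at most
$$
\sum_l\delta_l\Big(10+\frac4{\eta_l}\Big)=10H+16S^2 .
$$
Integrating over the intervals and using continuity at their endpoints proves the proposition. □

For a halving hierarchy, $H=2\Delta$ and $S^2=(6+4\sqrt2)\Delta$, so $10H+16S^2<207\Delta$. This completes the proof of Theorem 1.

### 3.4 Exact centroids

To obtain true cluster means, we round every merge so that no record is divided. Replacing a record affects the rounding only along two paths of the tree.

**Theorem 2** *Let the normed space have dimension $d$, and let every cell of the hierarchy have at most two children. There is a deterministic centroidal algorithm $\widehat M$ such that $L_p(X)\le B_p(X)$ for all $X$ and all $p\ge1$, and*
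$$
\mathrm{Sens}(\widehat M)\le\frac{10H+16S^2+16(d+1)H}{k}.
$$

*Proof.* We maintain the carry of $v$ as a collection of $kw_v$ whole records; this number is an integer. At level $L$ no rounding is needed. At a cell $v$ of level $l<L$, we have $J<\sum_cw_c<3$, so there are at most three outputs.

Let the carries of the children contain $r$ records. The merging rule assigns a share $q_{oi}$ of record $i$ to output $o$. The columns of $q$ sum to one, and its row sums are the integers $k$ or $kw_v$. Consider the polytope of nonnegative matrices that have the same column sums, row sums and vector sums $\sum_iq_{oi}x_i$ as $q$. The equations for the last row follow from the others, so the equations have rank at most $r+2(d+1)$.

Choose a vertex of this polytope that minimizes the stray mass. It has at most $r+2(d+1)$ positive entries, hence at most $2(d+1)$ nonintegral columns. By integrality, we can round these columns while keeping the row and column sums and without increasing the stray mass. Call the result $\hat q$. All choices are made by a fixed rule that depends only on the cell, its counts and the incoming record values.

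Since row sums are preserved, we may subtract a fixed point of $v$ from all records when comparing vector sums. Each rounded column then contributes an error of at most $2\delta_l$, so
$$
\sum_o\Big\|\sum_i(\hat q_{oi}-q_{oi})x_i\Big\|\le4(d+1)\delta_l . \tag{11}
$$
The batches are now clusters of $k$ records, and $\widehat M$ returns them with their means. As before, the choice of $L$ does not matter. The stray mass at $v$ is still at most $13E_v$, so the proof of (6) applies.

For neighbors $X,X'$, call a cell *active* if it contains the old or the new record. Each level has at most two active cells. Inactive cells produce the same clusters and carries for both data sets. Consider a hybrid algorithm that rounds in inactive cells only.

The proof of Proposition 3 applies to the hybrid. Indeed, each maximal inactive cell supplies a carry with constant mass and a constant mean in its convex hull. The clusters emitted within that cell change (8) only by a constant and have speed zero. So the hybrid outputs for $X$ and $X'$ are within $(10H+16S^2)/k$ of each other.

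It remains to compare $\widehat M$ with the hybrid on one data set. Both use the same masses and coefficients. Let $e_v$ be $w_v$ times the distance between their carry means at $v$. Let $Q_v$ be the total distance between the means of their $J$ corresponding batches at $v$. The unrounded rule maps the vectors $w_c\tau_c$ to the mass-weighted means of the outputs by a nonnegative matrix with column sums one. By (11), at an active cell of level $l<L$,
$$
Q_v+e_v\le\sum_ce_c+4(d+1)\delta_l/k .
$$
At inactive cells and at level $L$ the two algorithms agree. Summing over the active cells, their outputs are within $8(d+1)H/k$. We apply this to both $X$ and $X'$ and conclude by the triangle inequality. □

## 4 Differentially private data sets through hierarchical microaggregation

### 4.1 Numerical attributes

Scale the attributes so that $\Omega=[0,1]^d$. For $M$ we use the hierarchy of dyadic cubes. For $\widehat M$ we halve one coordinate per level, in cyclic order.

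If $\Delta$ is the diameter of the cube in any given norm, valid diameter bounds are $\delta_l=\Delta2^{-l}$ and $\delta_l=\Delta2^{-\lfloor l/d\rfloor}$, respectively. Neither the thresholds $t_l$ nor the rounding depend on the norm, so the representatives do not either. We may therefore measure sensitivity in $\ell_1$, where $\Delta=d$, and loss in the Euclidean norm.

**Proposition 5** *On $[0,1]^d$, in every norm,*
$$
\mathrm{Sens}(M)\le207\Delta/k,\qquad \mathrm{Sens}(\widehat M)\le271d^2\Delta/k .
$$
*Both algorithms have $\mathrm{SSE}\le316\,nd\,m^{-2/d}$ if $d\ge3$, and $\mathrm{SSE}\le k(8+156\log_2m)$ if $d=2$.*

*For any microaggregation algorithm with $\ell_1$ sensitivity at most $\sigma$, adding independent Laplace noise of scale $\sigma/\varepsilon$ to the coordinates of the representatives gives an $\varepsilon$-differentially private release. It increases the expected SSE by exactly $2nd\sigma^2/\varepsilon^2$.*

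*Proof.* The bound for $M$ is Theorem 1. For $\widehat M$, substitute $H=2d\Delta$ and $S^2=(6+4\sqrt2)d^2\Delta$ in Theorem 2.

Let $a=\lfloor(\log_2m)/d\rfloor$. In (2), take $\ell=a$ for $M$ and $\ell=ad$ for $\widehat M$. In either hierarchy, the cells at the levels with $\delta_l=\sqrt d\,2^{-j}$ have fewer than $2\cdot2^{(j+1)d}$ children in total. Each child has $\langle\mu_c\rangle\le1/2$. Thus
$$
\mathrm{SSE}\le nd\,4^{-a}+156\,kd\sum_{j=1}^a2^{(d-2)j}.
$$
We have $4^{-a}\le4m^{-2/d}$. The sum is at most $2m^{1-2/d}$ for $d\ge3$, and equals $a$ for $d=2$. The SSE bounds follow.

Given two neighbors, number their representatives according to an optimal matching. The densities of the two noisy lists have ratio at most $e^\varepsilon$. Copying and sorting preserve this bound, and the law of the result does not depend on the numbering. Finally, each noise coordinate has mean zero and variance $2\sigma^2/\varepsilon^2$. □

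For $d\ge3$, the private release based on $M$ therefore satisfies
$$
\mathbb E\,\mathrm{SSE}=O\Big(nd\,m^{-2/d}+\frac{nd^3}{\varepsilon^2k^2}\Big), \tag{12}
$$
with an absolute constant. With noise calibrated to (1), the second term is larger by a factor of order $m^2$.

### 4.2 Categorical attributes

Let $(A,\rho)$ be a finite metric space of categories or tuples of categories, and let $\Omega\subseteq A$. The semantic distance used in [14] is one example. We identify $x$ with the vector $(\rho(x,a))_{a\in A}$, which is an isometry for the maximum norm. Coordinate $a$ of a representative is then
$$
y_j(a)=\int\rho(x,a)\,d\nu_j(x).
$$
This is the marginality score of [14], averaged over a batch.

Let $\mathrm{OPT}_p(X)$ be the least loss over all partitions into clusters of size $k$ and all representatives in this normed space. Recall that $\rho$ is an *ultrametric* if $\rho(x,z)\le\max\{\rho(x,y),\rho(y,z)\}$. This holds on the leaves of a taxonomy when distance is an increasing function of the height of the lowest common ancestor.

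For a hierarchy, let $T_p(x,x')$ be the sum of $\delta_l^p$ over all $l$ such that $\mathcal P_{l+1}$ separates $x$ from $x'$. We use the theorem of Fakcharoenphol, Rao and Talwar [7] in the following form: every finite metric space $\Omega$ has a random halving hierarchy with $\mathbb E\,T_1(x,x')\le O(\log|\Omega|)\rho(x,x')$ for all $x,x'$.

**Proposition 6** *The algorithm $M$, with sensitivity at most $\sigma=207\Delta/k$, has the following guarantees.*

*(a) If $\rho$ is an ultrametric on $\Omega$, there is a halving hierarchy for which $L_p(X)\le B_p(X)\le156\cdot4^p\,\mathrm{OPT}_p(X)$ for every $X$.*

*(b) For any metric $\rho$, there is a random halving hierarchy for which $\mathbb E\,L_1(X)\le\mathbb E\,B_1(X)\le O(\log|\Omega|)\,\mathrm{OPT}_1(X)$ for every $X$.*

*(c) For any halving hierarchy, replace each $y_j$ independently by a category $a\in A$, drawn with probability proportional to $\exp(-\varepsilon y_j(a)/(2\sigma))$. The release is $\varepsilon$-differentially private. The expected cost of a minimum-distance matching between $X$ and the release is at most $B_1(X)+2n\sigma\ln|A|/\varepsilon$.*

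*Proof.* Take an optimal partition $C_1,\dots,C_m$. If a cell $c$ contains $r_j$ records of $C_j$, then
$$
k\langle\mu_c\rangle\le\sum_j\min\{r_j,k-r_j\}\le\frac2k\sum_jr_j(k-r_j).
$$
Summing over cells and letting $\ell\to\infty$ in (2) gives the first inequality below. The second follows from the triangle inequality through the optimal representatives. The inner sums are over ordered pairs.
$$
B_p(X)\le\frac{78}k\sum_j\sum_{x,x'\in C_j}T_p(x,x'),\qquad \frac1k\sum_j\sum_{x,x'\in C_j}\rho(x,x')^p\le2^p\,\mathrm{OPT}_p(X).
$$

For (a), let $\mathcal P_l$ consist of the closed balls of radius $\Delta2^{-l}$. In an ultrametric space these form a halving hierarchy. Two points are separated by $\mathcal P_{l+1}$ exactly when $\delta_l<2\rho(x,x')$. Hence $T_p\le2^{p+1}\rho^p$, which gives (a). For (b), take expectations and apply [7].

Part (c) uses the exponential mechanism [11]. Replacing $y_j$ by $y'_j$ changes each selection probability by a factor of at most $\exp(\varepsilon\|y_j-y_j'\|_\infty/\sigma)$. Multiplying over an optimal matching proves privacy.

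Let $a_j$ be the selected category and $\beta=\varepsilon/(2\sigma)$. The entropy of $a_j$ equals $\beta\,\mathbb E\,y_j(a_j)+\ln\sum_ae^{-\beta y_j(a)}$, and is at most $\ln|A|$. Therefore
$$
\mathbb E\,y_j(a_j)\le\min_ay_j(a)+\frac{\ln|A|}\beta\le\iint\rho\,d\nu_j\,d\nu_j+\frac{\ln|A|}\beta .
$$
By integrality, some matching between $X$ and the release costs at most $k\sum_jy_j(a_j)$. The bound now follows from (6). □

## 5 Evaluation against lower bounds

### 5.1 Optimality of sensitivity and information loss

**Proposition 7** *Every mean-preserving algorithm has sensitivity at least $\Delta/k$. For $d\ge2$, there is a data set in $[0,1]^d$ on which every microaggregation into clusters of size $k$ has $\mathrm{SSE}\ge nd\,m^{-2/d}/410$.*

*Proof.* Replacing $x$ by $x'$ changes $\sum_jy_j$ by $(x'-x)/k$. This gives the first assertion.

Let $r^2=d(2m)^{-2/d}/(2\pi e)$. A Euclidean ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}=1/(2m)$. A maximal $r$-separated subset of the cube therefore has at least $2m$ points. Take $m$ of them $\lceil k/2\rceil$ times each, and another $m$ of them $\lfloor k/2\rfloor$ times each.

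A representative is at distance less than $r/2$ from at most one of these points. So every cluster has at least $\lfloor k/2\rfloor\ge k/3$ records at distance at least $r/2$ from its representative. Hence $\mathrm{SSE}\ge nr^2/12\ge nd\,m^{-2/d}/410$. □

Combine this with the last assertion of Proposition 5. For every $d\ge3$, $m$, $k$ and $\varepsilon$, the bound (12) is then optimal in the worst case, up to an absolute factor, among mean-preserving microaggregations followed by Laplace noise calibrated to their sensitivity.

### 5.2 Limits of sorting and of exact centroids

Insensitive MDAV [14] cuts a sorted list into consecutive blocks. Neither a better order nor a sharper analysis can make its sensitivity independent of $m$ when $d\ge2$.

**Proposition 8** *Let $m=q^d$ for an integer $q\ge2$, and let $k\ge2q$. For every total order on $[0,1]^d$, the centroids of consecutive blocks have $\ell_1$ sensitivity at least $(m-1)m^{-1/d}/k$.*

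*Proof.* List the grid $\{0,1/q,\dots,(q-1)/q\}^d$ in the given order as $a_1,\dots,a_m$. Take $k$ copies of each point, and replace one copy of $a_1$ by $a_m$. For $j<m$, the $j$-th centroid becomes $a_j+(a_{j+1}-a_j)/k$. Each coordinate moves by less than $1/(2q)$. The nearest old centroid is therefore $a_j$, at distance at least $1/(qk)$. □

The next result explains why the dimension appears in Theorem 2 but not in Theorem 1. Call an algorithm *symmetric* if its partition depends only on the multiset of record values. The order-based algorithms of [14] are symmetric, and so is $\widehat M$.

**Proposition 9** *Let $\Omega$ have sufficiently many points in terms of $n$. For every deterministic symmetric algorithm there are neighbors $X,X'$ such that, under every bijection between their clusters, at least $\sqrt m/2$ records of $X$ are absent from the corresponding cluster of $X'$. In particular, if $\Omega$ consists of sufficiently many standard basis vectors of $\ell_1$, every such algorithm that is centroidal has sensitivity at least $\sqrt m\,\Delta/(2k)$.*

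*Proof.* Order $\Omega$, and color each $n$-element subset by the partition that the algorithm induces on its ranks. By Ramsey's theorem, there are $a_1<\dots<a_{n+1}$ all of whose $n$-element subsets have the same color. Let $\phi(i)\in\{1,\dots,m\}$ label the cluster of rank $i$. Let $X_j$ omit $a_j$. In $X_j$, the record $a_i$ has label $\phi(i)$ if $i<j$, and label $\phi(i-1)$ if $i>j$.

Suppose that, for each $j\le n$, some bijection $\pi_j$ from the clusters of $X_{n+1}$ to those of $X_j$ misplaces at most $C$ records. Call their indices *$j$-exceptional*; they include $j$ itself. Write $\pi=\pi_1$, and call a label *moving* if $\pi$ does not fix it.

We claim that, for each $j\le n$, at most $2C$ moving labels occur both at a position $i<j$ and at a position $i'\ge j$. Let $\lambda=\phi(i)=\phi(i')$. If neither index is $j$-exceptional and $i'$ is not $1$-exceptional, then
$$
\lambda=\pi_j(\lambda)=\phi(i'-1)=\pi(\lambda).
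$$
So each moving label in question occurs at one of at most $2C$ exceptional indices. This proves the claim.

The $1$-exceptional indices divide $\{1,\dots,n\}$ into at most $C$ intervals, within which $\phi(i-1)=\pi(\phi(i))$. Some interval contains $t\ge m/C$ distinct labels. If $t\ge2$, these labels lie on one cycle of $\pi$, so they are all moving, and they occupy the first $t$ positions of the interval. Since $k\ge2$, each of them also occurs before or after these positions. Applying the claim at both ends gives $t\le4C$, which also holds if $t=1$. Hence $m\le4C^2$.

For distinct basis vectors, $\Delta=2$, and the centroids of two clusters $K,K'$ are at distance $2|K\setminus K'|/k$. The last assertion follows. □

### 5.3 Discussion

The bound $207\Delta/k$ is smaller than (1) whenever $m>207$. It is smaller than the sensitivity $\Delta$ of unaggregated records whenever $k>207$, however large the data set is. We have not optimized the constants or run experiments.

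For fixed $d\ge3$ and $\varepsilon\le1\le\varepsilon n$, balancing the two terms of (12) gives a root mean squared error per record of order $(\varepsilon n)^{-1/(d+1)}$. With Laplace noise calibrated to (1), Proposition 7 limits the worst-case rate to $(\varepsilon n)^{-1/(2d+1)}$, even with optimal clusters.

Our optimality claims concern microaggregation and the perturbation of its representatives. They do not cover all private mechanisms. In particular, noisy counts achieve order $(\varepsilon n)^{-1/d}$ in the 1-Wasserstein distance for $d\ge2$ [8], and we do not improve that rate.

## 6 Conclusions

The factor $n/k$ in the sensitivity of insensitive microaggregation can be removed without giving up homogeneous clusters. With weighted means as representatives, the sensitivity is within an absolute factor of the least possible for mean-preserving methods. The loss is of optimal order in the worst case on cubes of dimension at least three, and on every data set in a finite ultrametric domain. On the cube, exact centroids cost at most a further factor $O(d^2)$ in sensitivity.

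Two questions remain open.

- For $d=2$, our SSE bound exceeds the lower bound by a factor of order $\log m$. We do not know whether sensitivity $O(\Delta/k)$ forces this gap.
- For symmetric centroidal algorithms, some dependence on $d$ is necessary, but Proposition 9 is far from matching the factor $d^2$.
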